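# Optimal Deviation Bounds for U-statistics in the Presence of Outliers: a Repeated Quantile Study

Claude

*Autonomous unpublished manuscript*

## Abstract

Medians-of-$U$-statistics (MoU) estimate the mean of a square integrable kernel from corrupted data, but their guarantees cover limited ranges of outlier fractions and confidence levels. We determine how far these guarantees can be extended. For any number of samples and any degrees, we find the minimax deviation, up to a factor that depends only on the total degree, at every failure probability $\delta\le 1/16$ and up to the breakdown point $1/2$ in each sample. For degree $d$ and one sample of size $n$ with $o$ outliers, the error grows like $(1-2o/n)^{-d/2}\delta^{-1/(2\nu)}$. Here $\nu\approx(n-2o)/(d+1)$ solves a Ramsey problem for fractional matchings, and we compute it exactly. When $d\ge2$, both MoU and the repeated median miss this exponent. It is attained by taking $d$ successive quantiles at different levels. We also characterize the exponents attainable when $o$ is unknown, and derive the minimax excess risk of pairwise learning over finite classes.

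## 1 Introduction

Risks in ranking, clustering and metric learning are expectations over tuples of observations. Their usual estimates, $U$-statistics, are sensitive to heavy tails. They are also sensitive to outliers, each of which enters many tuples.

Consider $p$ samples and a real kernel $h$ that takes $d_s\ge1$ arguments from sample $s$, symmetrically within each sample. Set $D=\sum_s d_s$. The target is the expectation $\theta$ of $h$ on independent inliers.

**Assumption 1.** On independent inliers, $\mathrm{Var}(h)\le\sigma^2$.

**Assumption 2.** Sample $s$ has size $n_s$ and contains $o_s=\varepsilon_s n_s$ outliers. Its other points have law $P_s$. All inliers are independent of each other and of the positions of the outliers. The values of the outliers are arbitrary. The *margin* $m_s=n_s-2o_s$ is at least $d_s$.

The last condition excludes at most $d_s/2$ values of $o_s$ below $n_s/2$. We drop the index $s$ when $p=1$.

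Laforgue, Staerman and Clémençon (2021) study medians of block $U$-statistics in this model. For one sample, their bound has the form
$$
|\hat\theta_{\rm MoU}-\theta|\le \frac{C_d\,\sigma}{(1-2\varepsilon)^{3/2}}\sqrt{\frac{1+\log(1/\delta)}{n}}, \tag{1}
$$
on a window of confidence levels within $\log(1/\delta)\le m/2$. The estimator needs more than $2o$ blocks of at least $d$ points, hence $\varepsilon<1/(2d)$. For two samples and degrees $(1,1)$, they require $\varepsilon_1+\varepsilon_2-\varepsilon_1\varepsilon_2<1/2$, and they reach the full square $[0,1/2)^2$ for kernels $\phi(X)-\phi(Y)$. Their bounds in expectation need sub-Gaussian inliers or bounded kernels.

This article determines which of these limits belong to the problem itself. Outlier fractions up to $1/2$ are acceptable in all samples at once, for every kernel, at the unavoidable price $\prod_s(1-2\varepsilon_s)^{-d_s/2}$. The dependence on $\delta$ is governed by
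$$
\nu_d(m)=\min_{1\le i\le d}\ \frac1i\left\lceil\frac{im}{d+1}\right\rceil,
\qquad \nu=\min_s\nu_{d_s}(m_s). \tag{2}
$$
For $m\ge d$ one has $\nu_d(m)\ge1$ and $m\le(d+1)\nu_d(m)\le m+1$.

The denominator $d+1$ matters even without outliers. The median of $h$ over $n/d$ disjoint tuples turns a finite variance into about $n/d$ finite moments. We show that $2\nu\approx 2n/(d+1)$ moments can be guaranteed, and no more.

Section 2 presents the estimator and the matching lower bounds. Section 3 treats learning. All proofs are in Appendix A.

**Related Works.** For the ordinary mean ($D=1$), the rate $\sigma\sqrt{\varepsilon+\log(1/\delta)/n}$ is known to be optimal when $\varepsilon$ and $\log(1/\delta)/n$ are small (Devroye et al., 2016; Lugosi and Mendelson, 2021). The Median-of-Means attains it for $\varepsilon\le0.4$ (de Juan and Mazuelas, 2025). Chen et al. (2024) obtain the optimal $\sigma\sqrt{\varepsilon/(1-2\varepsilon)}$ at constant confidence by studying the overlap between two explanations of the data, a viewpoint we share. Van Parys and Zwart (2026) find the exact large deviation exponent for clean data. They use the convexity of the set of laws with a given mean, which fails for $D\ge2$.

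For $U$-statistics, Joly and Lugosi (2016) treat clean data with $\log(1/\delta)\le n/(64d)$, and we use their averages over products of blocks. Randomized and incomplete variants are studied by Laforgue et al. (2019) and Hieu and Ledent (2026). Nesting order statistics to reach breakdown point $1/2$ is due to Siegel (1982). The link between tail exponents and breakdown goes back to Jurečková (1981) and He et al. (1990).

Our hard kernels extend the extremal colorings for the theorem of Alon, Frankl and Lovász (1986). Liu et al. (2026) and Keevash and Michaeli (2026) study that theorem through fractional covers. Fractional matchings control joint probabilities through the inequality of Finner (1992). Our Lemma 1 plays this role when the matching depends on the data, and the quantity it bounds is a variant of polynomial capacity (Gurvits, 2008). To our knowledge, neither the optimal exponent for $d\ge2$ nor the joint dependence on all parameters was known.

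## 2 Concentration of Repeated Quantiles in the Presence of Outliers

We write $\|\cdot\|_k$ for the $L^k$ norm, and $\asymp$ for equality up to factors that depend only on $D$.

### 2.1 Concentration Bounds for Repeated Quantiles

Split sample $s$ into $K_s$ blocks of size $B_s=\lfloor n_s/K_s\rfloor$, discarding any remainder, and set $B=\min_sB_s$. A *cell* $\mathbf k$ is an ordered list of $d_1$ distinct blocks of sample 1, then $d_2$ distinct blocks of sample 2, and so on. Let $\hat U_{\mathbf k}$ be the average of $h$ over the product of these $D$ blocks.

Fix integer *ranks* $R_{s,i}$ with $i\le R_{s,i}\le K_s$, for $i\le d_s$. We eliminate the coordinates of the array $(\hat U_{\mathbf k})$ from last to first. When the earlier coordinates are fixed, the $i$-th coordinate of sample $s$ has $K_s-i+1$ possible values. We keep the $(R_{s,i}-i+1)$-th largest of the corresponding entries.

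The number that remains is the *repeated quantile* $\hat\theta_{\rm RQ}$. It does not use $\sigma$, and its cost is at most of the order of that of the complete $U$-statistic.

**Proposition 1.** Suppose that Assumptions 1 and 2 hold. Let $x_s\ge1$ be reals such that $R_{s,i}\ge o_s+ix_s$ for all $s,i$, and set $x=\min_sx_s$. Then
$$
\big\|(\hat\theta_{\rm RQ}-\theta)_+\big\|_{2x}\le\frac{\sigma}{\sqrt B}\prod_s\Big(\frac{24K_s}{x_s}\Big)^{d_s/2}.
$$
The same bound holds for $(\theta-\hat\theta_{\rm RQ})_+$, with $y_s\ge1$ in place of $x_s$, if $R_{s,i}\le K_s+1-o_s-(d_s+1-i)y_s$ for all $s,i$.

When $K_s-2o_s\ge d_s$, we define the *balanced* ranks by
$$
R_{s,i}=o_s+\left\lceil\frac{i(K_s-2o_s)}{d_s+1}\right\rceil .
$$
They satisfy both conditions with $x_s=y_s=\nu_{d_s}(K_s-2o_s)$. Indeed, $\lceil im/(d+1)\rceil+\lceil jm/(d+1)\rceil\le m+1$ whenever $i+j=d+1$.

**Example 1.** For $D=1$, the balanced estimator is the Median-of-Means. For degrees $(1,1)$, it is the median of the row medians of $(\hat U_{k,l})$. For one clean sample and $d=2$, it is, up to rounding, the upper tertile of the lower tertiles of the rows.

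### 2.2 Minimax Deviation Bounds

Let $\mathfrak R(\delta)$ be the infimum of the numbers $r$ with the following property. For every $h$ and $\sigma$, some estimator satisfies $\mathbb P\{|\hat\theta-\theta|>r\sigma\}\le\delta$ whenever Assumptions 1 and 2 hold. The estimator may be randomized, and may depend on $h,\sigma,\delta$ and the $o_s$.

**Theorem 1.** For all sample sizes and outlier counts allowed by Assumption 2, and all $\delta\in(0,1/16]$,
$$
\mathfrak R(\delta)\ \asymp\ \sqrt{1\wedge\max_s\frac{o_s+\log(1/\delta)}{n_s}}\ \cdot\ \prod_s(1-2\varepsilon_s)^{-d_s/2}\ \cdot\ \delta^{-1/(2\nu)}.
$$
The upper bound is attained by the balanced repeated quantile with
$$K_s=\min\{n_s,\ 3o_s+(d_s+1)\lceil\log(1/\delta)\rceil\}.$$

The upper bound also holds against an adversary who inspects clean samples and replaces $o_s$ points of its choice. The lower bound already holds for outliers independent of the inliers, on a sample space of four points.

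**Where the exponent comes from.** Two explanations of a data set may share only $m$ inliers. Color each $d$-subset of these points by the explanation that its kernel value contradicts. Informally, a color class is unlikely when it has a large fractional matching.

The number $\nu_d(m)$ is exactly the size of the largest monochromatic fractional matching guaranteed in every 2-coloring of the $d$-subsets of an $m$-set (Remark 1 in the appendix). Its integer part is the Alon–Frankl–Lovász value $\lfloor(m+1)/(d+1)\rfloor$ for ordinary matchings. The fractional part matters: with $d=2$ and four clean points, $\nu=3/2$.

**Range of confidence levels.** The last factor in Theorem 1 is bounded exactly when $\log(1/\delta)=O(\min_sm_s)$. The window for (1) therefore ends at the right order. Beyond it, the error grows exponentially in $\log(1/\delta)$. Close to the breakdown point, this happens at ordinary confidence levels.

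**Behavior near $1/2$.** For large $n$, bound (1) is of order $\sigma/(1-2\varepsilon)$ on its window. Theorem 1 gives $\sigma(1-2\varepsilon)^{-d/2}$ there. So (1) can be improved for $d=1$. For $d\ge3$, no estimator satisfies it for all $\varepsilon<1/2$.

**Bounds in expectation.** These need no assumption beyond a finite variance. Define $\mathfrak R_k$ like $\mathfrak R(\delta)$, with the requirement $\|\hat\theta-\theta\|_k\le r\sigma$.

**Corollary 1.** For $1\le k\le2\nu$,
$$
\mathfrak R_k\asymp\sqrt{\max_s\frac{o_s+k}{n_s}}\ \prod_s(1-2\varepsilon_s)^{-d_s/2}.
$$
For $k>2\nu$, $\mathfrak R_k=\infty$.

### 2.3 Bounds for an Unknown Number of Outliers

For $d\ge2$ the balanced ranks depend on $o$. We now show that this cannot be avoided. Take $p=1$ and fix $n$ and $d$.

Say that an estimator has *upper order $x$ against $o$ outliers* if, for every kernel, there is $C<\infty$ such that
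$$\|(\hat\theta-\theta)_+\|_{2x}\le C\sqrt{\mathrm{Var}(h)}$$
for all inlier laws and all contaminations by $o$ outliers. *Lower order* is defined with $(\theta-\hat\theta)_+$.

**Theorem 2.** Let $x,y\ge1$ and $o,o'\le(n-d)/2$. If an estimator has upper order $x$ against $o$ outliers and lower order $y$ against $o'$ outliers, then
$$
\lceil ix\rceil+\lceil(d+1-i)y\rceil\le n+1-o-o'\qquad\text{for }i=1,\dots,d. \tag{3}
$$
Conversely, take nonempty lists of such upper requirements $(o,x)$ and lower requirements $(o',y)$. If every pair satisfies (3), then a single repeated quantile with $K=n$ meets all of them.

Thus every estimator is matched by a repeated quantile, in both tails and at all contamination levels at once.

**The price of adaptation.** Suppose that an estimator has lower order 1 against $o'=\lfloor(n-d)/2\rfloor$ outliers. By (3) with $i=d$, its upper order against $o$ outliers is at most $(n-2o+d+1)/(2d)$. Protection up to the breakdown point therefore costs asymptotically a factor $2d/(d+1)$ in the exponent. It is free only for $d=1$. Siegel's repeated median pays this price, and by Proposition 1 it pays no more, up to an additive constant.

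The table lists the numbers of guaranteed moments, up to additive constants. The first row is proved in Remark 2.

| Estimator | Outlier fractions | Guaranteed moments |
|---|---|---|
| MoU, any number of blocks | $\varepsilon<1/(2d)$ | at most $n/d-2o$ |
| Repeated median | $\varepsilon<1/2$ | $(n-2o)/d$ |
| Balanced repeated quantile | $\varepsilon<1/2$ | $2(n-2o)/(d+1)$, optimal |

## 3 Minimax Guarantees for Pairwise Learning in the Presence of Outliers

Take $p=1$ and a class $\mathcal G$ of $J+1\ge2$ hypotheses. Each $g$ has a loss $\ell_g$ of degree $d$ with variance at most $\sigma^2$, and risk $\mathcal R(g)=\mathbb E\ell_g$. Pairwise learning is the case $d=2$.

Let $\mathfrak E(J,\delta)$ be the infimum of the $r$ such that, for every such class, some rule $\hat g\in\mathcal G$ satisfies $\mathcal R(\hat g)-\min_g\mathcal R(g)\le r\sigma$ with probability at least $1-\delta$ under Assumption 2.

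**Theorem 3.** If $\delta\le1/16$ and $\log(J/\delta)\le m^2$, then
$$
\mathfrak E(J,\delta)\asymp\sqrt{1\wedge\frac{o+\log(J/\delta)}{n}}\ \cdot\ (1-2\varepsilon)^{-d/2}\ \cdot\ J^{\frac d{2m}}\ \delta^{-\frac{d+1}{2m}}.
$$
The upper bound is attained by minimizing a repeated quantile of the losses.

The exponential regime now appears at constant confidence, once $\log J$ exceeds the margin. A union bound over Theorem 1 would give the larger factor $J^{(d+1)/(2m)}$. The optimal rule uses unbalanced ranks, because it must avoid underestimating $J$ risks but overestimating only one. The lower bound uses outliers that depend on the inliers.

## 4 Conclusion

Under a finite variance, the minimax deviation for $U$-statistics with outliers is the product of a sub-Gaussian term, a power of the distance to the breakdown point, and a power of $1/\delta$ with exponent given by (2). Repeated quantiles attain all three. The results are worst case over kernels, the constants are not optimized in $D$, and the learning bound concerns finite classes. Sharp versions for growing degrees and for VC classes remain open.

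## A Technical Proofs

### A.1 Proof of Proposition 1

We give each block a weight in $(0,1]$. Lemma 1 says that a nonnegative $U$-statistic can be kept small by weights whose product is not too small. Lemma 2 says that no such weights exist when a repeated quantile is large.

**Lemma 1.** Let $V$ be the disjoint union of sets $V_s$ of sizes $K_s$. Let $(W_v)_{v\in V}$ be independent, and identically distributed within each $V_s$. Let $\phi\ge0$ be a function such that $\phi(W_{\mathbf k})$ has mean $q<\infty$ on each cell $\mathbf k$. Set
$$
\Phi(w)=\sum_{\mathbf k}\phi(W_{\mathbf k})\prod_{v\in\mathbf k}w_v .
$$
For every $x>0$, there are random weights $w_v\in(0,1]$ such that
$$
\mathbb E\left[\frac{\Phi(w)^x}{\prod_{v}w_v}\right]\le\Big(q\prod_s(12K_s)^{d_s}\Big)^x .
$$

*Proof.* Enumerate $V=\{1,\dots,T\}$. Add to each $V_s$ another $K_s$ indices, called ghosts, that carry independent copies of its variables. We choose $w_t$ as a function of $W_1,\dots,W_t$. Summing over the cells of the enlarged sets, define
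$$
\Phi_t=\sum_{\mathbf k}\mathbb E[\phi(W_{\mathbf k})\mid W_1,\dots,W_t]\prod_{v\in\mathbf k\cap\{1,\dots,t\}}w_v .
$$
Then $\Phi_0\le q\prod_s(2K_s)^{d_s}$ and $\Phi_T\ge\Phi(w)$.

Let $t\in V_s$. If $\Phi_{t-1}=0$, set $w_t=1$, so that $\Phi_t=0$ almost surely. Otherwise, let $S$ be the part of $\Phi_{t-1}$ due to cells that contain $t$. Let $S'$ be the same sum, with the same weights, but conditioned on $W_1,\dots,W_t$. Then
$$
\Phi_t=\Phi_{t-1}-S+w_tS',\qquad \mathbb E[S'\mid W_1,\dots,W_{t-1}]=S .
$$

Exchanging $t$ with a ghost of $V_s$ shows that the cells containing this ghost also contribute $S$ to $\Phi_{t-1}$. A cell contains at most $d_s$ of these $K_s$ ghosts. Hence $\gamma:=S/\Phi_{t-1}\le d_s/K_s$.

Put $\xi=xS'/\Phi_{t-1}$ and $w_t=1/\max(1,\xi)$. Then
$$
\frac{(\Phi_t/\Phi_{t-1})^x}{w_t}
=\Big(1-\gamma+\frac{\min(\xi,1)}x\Big)^x\max(1,\xi)
\le e^{-x\gamma}e^{\min(\xi,1)}\max(1,\xi)\le e^{-x\gamma}(1+e\xi).
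$$
The conditional mean of $\xi$ is $x\gamma$. So the right side has conditional mean at most $e^{(e-1)xd_s/K_s}$. Iterating over $t$ gives
$$\mathbb E\Big[\Phi_T^x\Big/\prod_vw_v\Big]\le e^{(e-1)xD}\Phi_0^x.$$
Since $2e^{e-1}<12$, the lemma follows. ∎

A nonempty set $\mathcal T$ of $d$-tuples of distinct elements of $\{1,\dots,K\}$ has *branching* $(r_1,\dots,r_d)$ if each of its prefixes of length $i-1$ extends in at least $r_i$ ways to a prefix of length $i$.

**Lemma 2.** Let $x\ge1$. Suppose that $\mathcal T$ has branching

- (I) $r_i=\lceil ix\rceil-i+1$, or
- (II) $r_i=\lceil(d+1-i)x\rceil$.

Then, for all $w\in(0,1]^K$,
$$
\sum_{\mathbf k\in\mathcal T}\prod_{v\in\mathbf k}w_v\ \ge\ \Big(\frac x2\Big)^d\Big(\prod_{v\le K}w_v\Big)^{1/x}.
$$

*Proof.* In both cases $K\ge\lceil dx\rceil$. Relabel so that $w_1\le\dots\le w_K$, and set
$$
\omega(t)=w_{\lceil t\rceil},\qquad G_j=\exp\Big(\frac1x\int_{(j-1)x}^{jx}\log\omega\Big),\qquad I_j=\big((j-\tfrac12)x,\ jx\big].
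$$
Since $\log\omega\le0$, we have $\prod_{j\le d}G_j\ge(\prod_vw_v)^{1/x}$. Monotonicity of $\omega$ and Jensen's inequality give
$$
\omega(jx)\ge G_j,\qquad\int_{I_j}\omega\ge\frac x2G_j. \tag{4}
$$

*Case (II).* Any $\lceil jx\rceil$ distinct elements have total weight at least $\int_0^{jx}\omega\ge xG_j/2$. Summing over the coordinates from last to first gives the result.

*Case (I).* Consider integer sequences $1\le\rho_1<\dots<\rho_d$ with $\rho_i\le\lceil ix\rceil$. We claim that
$$
\sum_{\mathbf k\in\mathcal T}\prod_{v\in\mathbf k}w_v\ge\sum_\rho\prod_iw_{\rho_i}. \tag{5}
$$
Given $\rho$, put $c_i=\rho_i-i+1$. This sequence is nondecreasing, and $1\le c_i\le r_i$. Build a tuple of $\mathcal T$ by choosing at step $i$ the $c_i$-th smallest label that extends the current prefix. Different sequences $\rho$ give different tuples.

Let $l$ be the $i$-th smallest label in this tuple. Of its $i$ labels that are at most $l$, the last was chosen at some step $k\ge i$. At that step, at least $c_k$ available labels were at most $l$, and they all differ from the $i-1$ chosen earlier. Thus $l\ge c_k+i-1\ge\rho_i$. This proves (5).

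If $x\ge2$, any points $t_i\in I_i$ satisfy $t_{i+1}-t_i>1$, so $\rho_i=\lceil t_i\rceil$ is an admissible sequence. Each sequence arises from a set of volume at most 1. The right side of (5) is therefore at least $\prod_i\int_{I_i}\omega$.

If $x<2$, the single term $\rho_i=\lceil ix\rceil$ equals $\prod_i\omega(ix)$. In both cases (4) concludes the proof. ∎

*Proof of Proposition 1.* View the data as clean samples in which at most $o_s$ points have been replaced. Under Assumption 2, such samples are obtained by putting fresh inliers in place of the outliers. Let $W_v$ be their blocks and $U^*_{\mathbf k}$ their cell averages.

Following Hoeffding (1963), $U^*_{\mathbf k}$ is an average, over permutations within blocks, of means of $B$ independent copies of $h$. Hence $\phi(W_{\mathbf k})=(U^*_{\mathbf k}-\theta)^2$ has mean $q\le\sigma^2/B$.

Trace the computation of $\hat\theta_{\rm RQ}$ backwards. At coordinate $(s,i)$, at least $R_{s,i}-i+1$ entries are no smaller than the one kept. At most $o_s$ of them are indexed by a modified block. Retain the others, whose number is at least $\lceil ix_s\rceil-i+1$.

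The retained cells contain no modified block, and they satisfy $U^*_{\mathbf k}\ge\hat\theta_{\rm RQ}$. Given their coordinates in the earlier samples, their coordinates in sample $s$ have branching (I). Apply Lemma 2 to the samples from last to first. Since $w_v\le1$ and $x\le x_s$, we obtain for all weights
$$
\Phi(w)\ge(\hat\theta_{\rm RQ}-\theta)_+^2\ \prod_s\Big(\frac{x_s}2\Big)^{d_s}\Big(\prod_vw_v\Big)^{1/x}.
$$
Raise this to the power $x$, divide by $\prod_vw_v$, and apply Lemma 1. This gives the first bound.

For the lower tail, at least $K_s+1-R_{s,i}$ entries are no larger than the one kept. At least $\lceil(d_s+1-i)y_s\rceil$ of them are indexed by unmodified blocks. This is branching (II), and the same argument applies. ∎

### A.2 The Lower Bound Construction

Fix $J\ge1$ and $\delta\le1/16$. Write $L=\log(1/\delta)$, $L_J=\log(J/\delta)$ and $N_s=n_s-o_s$.

Call $r>0$ *hard* if there are kernels $\ell_1,\dots,\ell_J$, numbers $\mu$ and $\sigma>0$, and scenarios $k=0,\dots,J$ satisfying Assumption 2, with the following properties.

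1. In every scenario, all the kernels have variance at most $\sigma^2$.
2. In scenario $k$, we have $\mathbb E\ell_l\le\mu-r\sigma$ if $l=k$, and $\mathbb E\ell_l\ge\mu+r\sigma$ otherwise.
3. Every guess of $k$ from the data fails with probability greater than $\delta$ in some scenario.

Add the constant loss $\ell_0=\mu$. In scenario $k$, every hypothesis other than $k$ then has excess risk at least $r\sigma$. So $\mathfrak E(J,\delta)\ge r$ when $p=1$. When $J=1$, comparing an estimate with $\mu$ shows that $\mathfrak R(\delta)\ge r$.

**Lemma 3.** In scenario $k\in\{0,\dots,J\}$, let $M$ be an $m\times J$ matrix with independent entries in $\{\mathsf u,\mathsf v\}$. Entries of column $k$ equal $\mathsf u$ with probability $\alpha$. All other entries equal $\mathsf v$ with probability $\beta$. Fix $0\le A\le m$, and set
$$
\lambda_1=\mathbb P\{\mathrm{Bin}(m,\alpha)=A\},\qquad\lambda_0=\mathbb P\{\mathrm{Bin}(m,\beta)=m-A\}.
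$$
Let $E_k$ be the event that column $k$ is the first with exactly $A$ letters $\mathsf u$. Suppose that, for each $k\ge1$, the law of the data given $M$ is the same on $E_k$ in scenarios $0$ and $k$. Then every guess of $k$ fails in some scenario with probability at least $\frac14\min(\lambda_1,J\lambda_0,\frac12)$.

*Proof.* We may assume $\lambda_0,\lambda_1>0$. Let $J'=\min(J,\lceil1/(2\lambda_0)\rceil)$. For $1\le k\le J'$ we have $(1-\lambda_0)^{k-1}\ge1/2$. Hence $\mathbb P_0(E_k)\ge\lambda_0/2$ and $\mathbb P_k(E_k)\ge\lambda_1/2$.

Given $E_k$, the matrix has the same law in scenarios $0$ and $k$, and so do the data. If, for some $k\le J'$, the guess equals $k$ with conditional probability at most $1/2$, it fails in scenario $k$ with probability at least $\lambda_1/4$. Otherwise, as the $E_k$ are disjoint, it fails in scenario $0$ with probability at least $J'\lambda_0/4$. ∎

Single out any one sample, call it the first, and write $n,o,m,N,d$ for its parameters. On the alphabet $\{\mathsf a,\mathsf b,\mathsf u,\mathsf v\}$, define for $1\le i\le d$
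$$
h_i=\begin{cases}
0&\text{if some argument is }\mathsf a,\\
1&\text{if none is }\mathsf a\text{ and some is }\mathsf b,\\
\mathbf 1\{\text{at least $i$ arguments from the first sample are }\mathsf u\}&\text{otherwise.}
\end{cases}
$$

**Proposition 2.**

(a) For an absolute constant $c>0$, the number $c\sqrt{1\wedge\frac{o+L_J}{n}}$ is hard.

(b) Let $i,j\ge1$ and $A,A'\ge0$ be integers with $i+j=d+1$ and $A+A'=m$. Let $\psi\ge0$ satisfy $\psi A\le iL$ and $\psi A'\le jL_J$. Set
$$
q=(12e)^de^{-\psi}\prod_s(12p\,m_s/n_s)^{d_s}.
$$
If $q\le1/4$, then $1/(4\sqrt q)$ is hard.

*Proof of (a).* Points of the first sample are words in $\{\mathsf u,\mathsf v\}^J$, and the other samples are constant. In scenario $k$, the $k$-th letter of an inlier is $\mathsf v$. Its other letters are independently $\mathsf u$ with probability $\pi$.

Let $\ell_l$ be the fraction of the $d$ arguments from the first sample whose $l$-th letter is $\mathsf u$. Properties 1 and 2 hold with $\sigma^2=\pi$, $\mu=\pi/2$ and $r=\sqrt\pi/2$. We check property 3 for two values of $\pi$.

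First take $\pi=1-e^{-L_J/(3n)}$, and draw the outliers like inliers. Apply Lemma 3 to the $n$ rows, with $\alpha=0$, $\beta=1-\pi$ and $A=0$. Then $\lambda_1=1$ and $J\lambda_0=\delta e^{2L_J/3}>4\delta$, which gives property 3.

Next take $\pi=o/(2N)$, assuming $o\ge1$. Place the outliers uniformly at random, and draw all their letters except the first like those of inliers. In scenario 0, their first letter is $\mathsf v$. In scenario 1, exactly $\min(o,X)$ of them, chosen uniformly, have first letter $\mathsf u$, where $X\sim\mathrm{Bin}(N,\pi)$. Since $\mathbb P\{X\le o\}\ge1/2$, the two laws of the data are within total variation distance $1/2$. Any guess fails in one of them with probability at least $1/4$.

The larger of the two values of $\pi$ proves (a). ∎

*Proof of (b).* Points are words of length $J$ over the four letters. The kernel $\ell_l$ applies $h_i$ to the $l$-th letters.

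*Parameters.* Set $\tau=(6e)^de^{-\psi}$. If $\tau<1$, take
$$
\alpha=(A/m)\tau^{1/i},\qquad\beta=(A'/m)\tau^{1/j}.
$$
For $0<t\le1$ we have $\mathbb P\{\mathrm{Bin}(m,tA/m)=A\}\ge(t/e)^A$. This is immediate for $A\in\{0,m\}$. Otherwise it follows from $\binom mA\ge(m/A)^A$ and $(1-A/m)^{m-A}\ge e^{-A}$.

In the notation of Lemma 3, $\lambda_1=1$ if $A=0$. If $A\ge1$, then
$$\lambda_1\ge(6^de^{-\psi})^{A/i}\ge6\delta.$$
In the same way, $J\lambda_0\ge6\delta$.

If $\tau\ge1$, take instead $\alpha=1$ and $\beta=0$, and replace $A$ by $m$, so that $\lambda_0=\lambda_1=1$. In both cases,
$$
\alpha^i\le\tau,\qquad\beta^j\le\tau,\qquad\min(\lambda_1,J\lambda_0,\tfrac12)\ge6\delta. \tag{6}
$$

*Inliers.* Let $\pi_s=\min(1,6pm_s/N_s)\le12pm_s/n_s$. In scenario $k$, an inlier of sample $s$ is *private* with probability $1-\pi_s$, and *shared* otherwise.

- The private word has $\mathsf a$ in position $k$ and $\mathsf b$ elsewhere. For $k=0$ it is $\mathsf b\cdots\mathsf b$.
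- In the first sample, a shared word is distributed as a row of $M$ in Lemma 3. In the other samples, it is $\mathsf u\cdots\mathsf u$.

The event $\ell_k=1$ requires that all $D$ arguments be shared, and that $i$ arguments from the first sample have $\mathsf u$ in position $k$. For $l\ne k$, the event $\ell_l=0$ requires that all arguments be shared, and that $j$ arguments from the first sample have $\mathsf v$ in position $l$.

By (6), each of these events has probability at most $2^d\tau\prod_s\pi_s^{d_s}\le q$. So properties 1 and 2 hold with $\sigma^2=q$, $\mu=1/2$ and $r\sigma=1/4$.

*Outliers.* Draw the inliers in some order, and let $F$ be the event that each sample $s$ has at least $m_s$ shared inliers. If $\pi_s=1$, sample $s$ always does. Otherwise the count is binomial with mean $6pm_s$, and by Chebyshev's inequality it falls short with probability at most $6/(25p)$. Thus $\mathbb P(F)\ge3/4$ in every scenario.

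On $F$, call the first $m_s$ shared inliers the *core* of sample $s$. Call its other $N_s-m_s=o_s$ inliers the *rest*. Given $F$, the core of the first sample is the matrix $M$ of Lemma 3, and the other cores are deterministic. The rests are independent of the cores, because the shared words are i.i.d. within each sample and independent of which inliers are shared. Let $\rho_k$ be the joint law of the rests given $F$ in scenario $k$.

In scenario $k\ge1$, draw the outliers afresh from $\rho_0$. In scenario 0, draw them afresh from $\rho_k$ if $F\cap E_k$ occurs for some $k$, and from $\rho_1$ otherwise. Finally, shuffle each sample uniformly. Assumption 2 holds, and for $J=1$ the outliers are independent of the inliers.

On $F\cap E_k$, scenarios $0$ and $k$ both produce a uniform shuffle of the cores, a draw from $\rho_0$, and an independent draw from $\rho_k$. Lemma 3 therefore applies conditionally on $F$. By (6), any guess fails in some scenario with probability at least $\frac34\cdot\frac14\cdot6\delta>\delta$. ∎

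### A.3 Proofs of Theorem 1 and Corollary 1

*Upper bounds.* For a parameter $L\ge1$, take $K_s=\min\{n_s,3o_s+(d_s+1)\lceil L\rceil\}$ and balanced ranks. Let $x_s=y_s=\nu_{d_s}(K_s-2o_s)$.

If $K_s=n_s$, then $x_s=\nu_{d_s}(m_s)$. If $K_s<n_s$, then $x_s\ge L$ and $K_s-2o_s\ge K_s/3$. In both cases,
$$
x_s\ge\min(\nu,L),\qquad\frac{K_s}{x_s}\le\frac{3(d_s+1)}{1-2\varepsilon_s},\qquad\frac1{B_s}\le1\wedge\frac{2K_s}{n_s}.
$$
With $x=\min_sx_s$, Proposition 1 gives
$$
\|\hat\theta_{\rm RQ}-\theta\|_{2x}\le C_D\,\sigma\sqrt{1\wedge\max_s\frac{o_s+L}{n_s}}\ \prod_s(1-2\varepsilon_s)^{-d_s/2}.
$$
For Theorem 1, take $L=\log(1/\delta)$ and apply Markov's inequality, noting that $\delta^{-1/(2x)}\le\sqrt e\,\delta^{-1/(2\nu)}$. For Corollary 1, take $L=k$, so that $2x\ge k$.

*Lower bound in Theorem 1.* Take $J=1$ and $L=\log(1/\delta)$, and single out a sample that attains $\nu$. Let $i$ attain the minimum in (2), and put $A=\lceil im/(d+1)\rceil=i\nu$. Then $A'=m-A\le jm/(d+1)\le j\nu$, so $\psi=L/\nu$ is allowed in Proposition 2(b). With this choice,
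$$
q^{-1/2}\asymp\prod_s(1-2\varepsilon_s)^{-d_s/2}\,\delta^{-1/(2\nu)}.
$$
If $q\le1/4$, part (b) proves the lower bound, since the first factor in the theorem is at most 1. If $q>1/4$, the last two factors are bounded in terms of $D$. Then part (a) proves the bound, applied to a sample that maximizes $(o_s+L)/n_s$.

*Lower bound in Corollary 1.* Markov's inequality gives $\mathfrak R_k\ge\delta^{1/k}\mathfrak R(\delta)$. For $k>2\nu$, let $\delta\to0$. For $k\le2\nu$, take $\delta=e^{-k}/16$, and note that $o_s+k\le o_s+m_s+1\le2n_s$. ∎

**Remark 1.** Color the $d$-subsets of an $m$-set with 0 and 1, and take the balanced repeated quantile of the colors, with $K=m$ and $o=0$. As in the proof of Proposition 1, one color contains a set $\mathcal T$ with branching (I) or (II) for $x=\nu_d(m)$.

Let $f\ge0$ be a fractional vertex cover of that color. Lemma 2 with $w_v=t^{f_v}$ gives $m^dt\ge(x/2)^dt^{\sum_v f_v/x}$ for all $t\in(0,1)$. Hence $\sum_v f_v\ge x$. By linear programming duality, this color has a fractional matching of size $\nu_d(m)$.

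Conversely, take $i,A,A'$ as in the proof above, and color by $h_i$ a set with $A$ letters $\mathsf u$ and $A'$ letters $\mathsf v$. The two colors have fractional covers of weights $A/i$ and $A'/j$. Both are at most $\nu_d(m)$.

### A.4 Proof of Theorem 2

For the converse, let $R_i$ be the maximum of $o+\lceil ix\rceil$ over the upper requirements. By (3), these ranks satisfy $i\le R_i\le n$ and the condition of Proposition 1 for each requirement.

Now suppose that (3) fails for some $i$, and let $j=d+1-i$. Then $n-o-o'=A+A'$ for some integers $0\le A<ix$ and $0\le A'<jy$. Use the kernel $h_i$. Fix a data set $\mathbf z$ made of $o'$ letters $\mathsf a$, $o$ letters $\mathsf b$, $A$ letters $\mathsf u$ and $A'$ letters $\mathsf v$.

Suppose first that $\hat\theta(\mathbf z)\ge1/2$ with probability at least $1/2$. Let the outliers be the letters $\mathsf b$, and take
$$P(\mathsf u)=t,\qquad P(\mathsf a)=P(\mathsf v)=(1-t)/2.$$
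Both $\theta$ and $\mathrm{Var}(h_i)$ are at most $2^dt^i$. For small $t$, we have $\theta\le1/4$, and $\mathbf z$ is observed with probability at least $4^{-n}t^A$. Thus
$$\mathbb E(\hat\theta-\theta)_+^{2x}\ge\tfrac12\,4^{-n-2x}t^A.$$
This is not $O(t^{ix})$ as $t\to0$, which contradicts upper order $x$.

Otherwise, let the outliers be the letters $\mathsf a$, and take $P(\mathsf v)=t$ and $P(\mathsf b)=P(\mathsf u)=(1-t)/2$. Now $1-\theta$ and $\mathrm{Var}(h_i)$ are at most $2^dt^j$, and $\mathbf z$ has probability at least $4^{-n}t^{A'}$. This contradicts lower order $y$ in the same way. ∎

**Remark 2.** Consider MoU with $K\le n/d$ blocks, where $K>2o$. Use $h_d$ with $P(\mathsf u)=t$ and $P(\mathsf v)=1-t$, and put outliers $\mathsf b$ in $o$ distinct blocks. Let $k=\lfloor K/2\rfloor+1-o$. With probability at least $t^{dk}$, another $k$ blocks each contain $d$ letters $\mathsf u$, and then the median is at least $n^{-d}$. Since $\theta=t^d$ and $\mathrm{Var}(h_d)\le t^d$, the upper order of MoU is at most $k\le n/(2d)+1-o$.

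### A.5 Proof of Theorem 3

Set $\psi=(L+dL_J)/m$. Then $e^{\psi/2}=J^{d/(2m)}\delta^{-(d+1)/(2m)}$, and $\psi\le(d+1)m$ by hypothesis.

*Lower bound.* Let $\psi'=m\psi/(m+1)\ge\psi-d-1$. The numbers $L/\psi'$ and $dL_J/\psi'$ add up to $m+1$, so their integer parts add up to at least $m$. We may therefore write $m=A+A'$ with $\psi'A\le L$ and $\psi'A'\le dL_J$.

Apply Proposition 2 with $i=1$, $j=d$ and $\psi'$. As in Section A.3, part (b) gives the bound if $q\le1/4$, and part (a) gives it otherwise.

*Upper bound.* Let $T_g$ be a repeated quantile of $\ell_g$. Let $\hat g$ minimize $T_g$ and $g^*$ minimize $\mathcal R$. Then
$$
\mathcal R(\hat g)-\mathcal R(g^*)\le\max_{g\ne g^*}\big(\mathcal R(g)-T_g\big)_++\big(T_{g^*}-\mathcal R(g^*)\big)_+. \tag{7}
$$

If $\psi\le2d(d+1)^2$, use the estimator of Theorem 1 at level $\delta/(J+1)$. The last factor in that theorem is then at most $e^{2\psi}$, which is bounded in terms of $d$. A union bound concludes.

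Now let $\psi>2d(d+1)^2$. Then $L_J\ge m$, so the square root in Theorem 3 is at least $1/\sqrt2$. Take $K=n$ and
$$
t=\frac{(d+1)m}\psi\ge1,\qquad x=\frac L\psi+t,\qquad y=\frac{L_J}\psi-dt,\qquad R_i=o+\lceil ix\rceil.
$$
We have $L_J/\psi\ge m/(d+1)\ge2dt$. Hence $x,y\ge1$ and $y\ge m/(2d+2)$. For $i+j=d+1$, using $L\le L_J$,
$$
ix+jy\le\frac{L+dL_J}\psi+(i-jd)t\le m .
$$
It follows that $o+ix\le R_i\le n+1-o-jy$, so both parts of Proposition 1 apply.

Use Markov's inequality at level $\delta/2$ for $g^*$, and at level $\delta/(2J)$ for each other hypothesis. With probability at least $1-\delta$, the right side of (7) is at most
$$
\sqrt2\,\sigma\Big(\frac{24n}m\Big)^{d/2}\left[\Big(\frac mx\Big)^{d/2}e^{L/(2x)}+\Big(\frac my\Big)^{d/2}e^{L_J/(2y)}\right].
$$
Since $L/x=\psi-(d+1)m/x$ and $ze^{-z}\le1$, the first term in brackets is at most $e^{\psi/2}$. For the second, $m/y\le2d+2$ and
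$$L_J/y=\psi+d(d+1)m/y\le\psi+2d(d+1)^2,$$
so it is at most $C_de^{\psi/2}$. ∎
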